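# Finding the First Target by Inner-Scene Similarity: Instance-wise Bounds and Optimal Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual search submits candidates, viewed as points of a metric space, to a recognizer until one target is found. Suppose that some target is farther than $r$ from every non-target. Avraham and Lindenbaum showed that $c_r$ queries suffice, where $c_r$ is the number of sets of diameter at most $r$ needed to cover the candidates. Their bound is tight for deterministic algorithms on the worst scene.

We give a bound that is tight up to a constant factor on every scene. It uses the fractional cover size $f_r\le c_r$, which can equal $1$ when $c_r=n-1$ for $n$ candidates. On its worst labelling, any algorithm needs at least $(f_r+1)/2$ expected queries, even if it knows $r$. A polynomial-time randomized algorithm that does not know $r$ needs at most $4f_r$.

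We also determine the exact trade-off between the two bounds. Without knowing $r$, one can guarantee both $\alpha c_r$ queries on every run and $\beta f_r$ queries in expectation if and only if $1/\alpha+4/\beta\le1$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best polynomial-time ratio to the optimal randomized algorithm for the given scene and $r$ is exactly $8$. The impossibility results hold for Euclidean features of unbounded dimension.

## Contents

1. Introduction
2. Related Work
3. Framework
4. Instance-wise Analysis of Visual Search Performance
5. Discussion

## 1. Introduction

When object recognition is expensive, the order in which the parts of a scene are examined matters. One source of guidance is similarity inside the scene: a rejected candidate is evidence against the candidates that resemble it.

Avraham and Lindenbaum [AL03, Theorem 4.1] quantified this idea. They assume a *margin* $r$, meaning that some target is farther than $r$ from all non-targets. Their farthest-first algorithm, FLNN, finds a target within $c_r$ queries without knowing $r$. For each value of $c_r$, they also construct a scene on which no deterministic algorithm can promise less.

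That lower bound concerns a specially built scene, while the algorithm sees the features of the actual one. Consider a prototype surrounded by many variants, each within distance $r$ of the prototype and farther than $r$ from the other variants. The cover size is large, and FLNN tends to examine the prototype last. Yet the margin assumption forces the prototype to be a target, so one query suffices.

This work has two goals. The first is a computable measure of the difficulty of each individual scene, together with an algorithm that attains it up to a constant factor. The fractional cover size $f_r$ is such a measure.

The second goal, which takes most of the work, is to find the best constants when $r$ is unknown. We show that $4f_r$ is attainable and that $4$ cannot be lowered. The guarantee of FLNN can be kept up to a factor $1+\varepsilon$, in which case the optimal constant becomes $4(1+1/\varepsilon)$. The theorem of [AL03] is one endpoint of this trade-off. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we obtain a second exact trade-off, which compares polynomial-time search with the best algorithm for the given scene and margin.

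Section 2 surveys related work and section 3 fixes the model. The main theorem is stated in section 4.1. Its lower bounds are proved in section 4.2 and its upper bounds in section 4.3. Section 4.4 allows a few non-targets inside the margin, and section 4.5 gives examples.

## 2. Related Work

Avraham and Lindenbaum [AL03, AL04] introduced the model and the cover bound. Avraham, Yeshurun and Lindenbaum [AYL08] added internal noise in order to predict human performance. We know of no earlier sharp instance-wise bound for randomized search in this model.

The ordering used by FLNN is the farthest-first traversal of Gonzalez [Gon85]. Kozma [Koz26] recently showed that its factor $2$ for incremental $k$-center is optimal even with unlimited computation. That factor relaxes the radius. Here the radius cannot be relaxed, and the number of queries is what we approximate.

Chrobak, Kenyon, Noga and Young [CKNY08] study incremental medians when the size of the solution is relaxed. They obtain the optimal ratios $4$ (deterministic) and $e$ (randomized), and $O(\log n)$ in polynomial time. Their doubling method also applies to covers by balls. Its benchmark is then an integral cover, which can exceed the optimal randomized search cost by a factor $\Omega(\log n)$ (section 4.5). Our lower bounds borrow their device of clients that are tuples, with one coordinate for each scale.

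Feige, Lovász and Tetali [FLT04] proved that $4$ is the approximation threshold for min-sum set cover. Hellerstein, Lidbetter and Pirutinsky [HLP19] convert such approximations into strategies for search games, which gives a constant factor for a single known margin. We use the gap theorem of [FLT04], which builds on Feige [Fei98].

Fraigniaud, Korman and Rodeh [FKR16] study $k$ uncoordinated searchers in an ordered list of boxes and find the optimal speed-up $(k+1)^2/(4k)$. Their analysis is the closest to ours. They sample from a linearly growing range, and they prove their lower bound by using inverse-square weights and optimizing separately at each time. We use both ideas. The underlying allocation problem goes back to Koopman [Koo57].

Fractional covers and their duality are classical [Lov75]. So are restarts of randomized algorithms [LSZ93] and randomly shifted geometric schedules [KRT96].

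## 3. Framework

### 3.1. Notations

A scene is a set $X$ of $n$ candidates in a metric space with distance $d$. Candidates may coincide. A hidden labelling $l$ marks each candidate as a target or a distractor, and a query reveals one label. Write
$$B(x,r)=\{v\in X:d(x,v)\le r\},\qquad [m]=\{1,\dots,m\},\qquad H_m=\sum_{j=1}^m\frac1j .$$

For $r\ge0$, let $\mathcal L_r$ be the set of labellings in which some ball $B(x,r)$, $x\in X$, contains only targets. This is the condition $d_T>d_0$ of [AL03] with $d_0=r$, taking $d_T=\infty$ when there are no distractors. Let $l_{x,r}\in\mathcal L_r$ be the labelling whose targets are exactly $B(x,r)$.

The cover size $c_r(X)$ is the least number of sets of diameter at most $r$ that cover $X$.

### 3.2. Algorithms

Let $\mathrm{cost}_1(A,X,l)$ be the number of queries made by algorithm $A$ up to and including the first target. All earlier answers are negative. Hence, as observed in [AL03], a deterministic algorithm amounts to an ordering $\pi$ of $X$, and a randomized one to a random ordering. Deleting repeated queries and appending omitted candidates never increases the cost.

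The labelling is fixed independently of the algorithm's random choices. An algorithm is *polynomial-time* if it produces its ordering in polynomial time.

### 3.3. Measures of performance

Our benchmark is
$$\mathrm{OPT}_r(X)=\min_A\ \max_{l\in\mathcal L_r}\ \mathbb E\,\mathrm{cost}_1(A,X,l).$$
The minimizing algorithm may be randomized, may depend on both $X$ and $r$, and has unlimited computation.

**Definition 3.1** An algorithm that receives $X$ but not $r$ is

- *$\alpha$-safe* if its cost is at most $\alpha\,c_r(X)$ with probability one;
- *$\rho$-competitive* if its expected cost is at most $\rho\,\mathrm{OPT}_r(X)$.

Each requirement applies to all $X$, all $r\ge0$ and all $l\in\mathcal L_r$. A parameter equal to $\infty$ imposes no requirement, and $1/\infty=0$.

## 4. Instance-wise Analysis of Visual Search Performance

### 4.1. A measure for the difficulty of an individual scene

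**Definition 4.1** A *fractional $r$-cover* of $X$ is a function $y:X\to[0,\infty)$ such that $\sum_{v\in B(x,r)}y(v)\ge1$ for every $x\in X$. The least total weight of such a function is $f_r(X)$.

**Definition 4.2** An algorithm that receives $X$ but not $r$ is *$\beta$-fast* if its expected cost is at most $\beta f_r(X)$ for all $X$, $r\ge 0$ and $l\in\mathcal L_r$.

The measure $f_r$ is the value of a linear program, whereas computing $c_r$ is NP-hard.

**Theorem 4.1** *Let $\alpha,\beta,\rho\in[1,\infty]$, with $\alpha$ rational or infinite.*

1. *For every scene $X$ and every $r\ge0$,*
$$\frac{f_r(X)+1}{2}\le \mathrm{OPT}_r(X)\le f_r(X)\le c_r(X).$$
*Every deterministic algorithm needs at least $f_r(X)$ queries for some $l\in\mathcal L_r$.*

2. *An algorithm that is both $\alpha$-safe and $\beta$-fast exists if and only if*
$$\frac1\alpha+\frac4\beta\le1 .$$
*When one exists, a polynomial-time one exists.*

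3. *A polynomial-time algorithm that is both $\alpha$-safe and $\rho$-competitive exists if*
$$\frac1\alpha+\frac8\rho\le1 .$$
*Unless $\mathrm{NP}=\mathrm{RP}$, this condition is also necessary.*

4. *With unlimited computation, there is a $\rho_0$-competitive algorithm for $\rho_0=6/(3\ln3-2)<4.64$. No algorithm is $\rho$-competitive for $\rho<4$.*

*The impossibility statements hold even when scenes are restricted to integer vectors in Euclidean spaces of unbounded dimension.*

Taking $\alpha=1$ and $\beta=\infty$ recovers the upper bound of [AL03]. Their hard scenes consist of well-separated locations and have $f_r=c_r$, so part 1 recovers their lower bound. Taking $\alpha=\infty$ gives the constants $4$ and $8$.

The next two subsections prove the theorem.

### 4.2. Bounds on search algorithms

We begin with an algorithm that knows the margin. We then withhold the margin, and finally limit the computation as well.

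#### 4.2.1 Known margin

**Claim 4.2** *Part 1 of Theorem 4.1 holds.*

**Proof:** Write $f=f_r(X)$. Choose one candidate from each element of a minimum cover and give it weight $1$. This is a fractional $r$-cover, so $f\le c_r(X)$.

Let $y$ be an optimal fractional cover. A draw from $y/f$ falls in any given ball of radius $r$ with probability at least $1/f$. Repeating such draws independently shows that $\mathrm{OPT}_r(X)\le f$.

By linear programming duality, there is $z\ge0$ with total weight $f$ such that $\sum_{x:\,v\in B(x,r)}z(x)\le1$ for every $v$. Draw $x$ from $z/f$ and use the labelling $l_{x,r}$. Each fixed candidate is a target with probability at most $1/f$. Every ordering therefore satisfies
$$\Pr(\mathrm{cost}_1>t)\ge1-t/f .$$
Taking $t=\lceil f\rceil-1$ gives the deterministic bound.

The function $\max(0,1-t/f)$ is convex, so the trapezoid rule gives
$$\mathbb E\,\mathrm{cost}_1\ge\sum_{t\ge0}\max(0,1-t/f)\ge\frac12+\int_0^f(1-t/f)\,dt=\frac{f+1}2 .$$
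Averaging over the ordering extends this to randomized algorithms. ∎

#### 4.2.2 Scenes with many scales

The first claim lets us describe a Euclidean scene by a nested sequence of graphs.

**Claim 4.3** *Let $E_1\supseteq\dots\supseteq E_M$ be edge sets on a finite set $V$. In time polynomial in $|V|$ and $M$, one can represent $V$ by integer vectors so that, for each $i$, the balls of a suitable Euclidean radius are exactly the closed neighborhoods in $E_i$.*

**Proof:** Let $w(u,v)$ be the number of edge sets containing $uv$. Give each pair $\{u,v\}$ a coordinate in which $u$ and $v$ have value $w(u,v)$ and all other vectors have value $0$. Add private coordinates of value $1$ until every vector has squared norm $Z=|V|M^2$.

For $u\ne v$ we then have $d(u,v)^2=2Z-2w(u,v)^2$. Thus $d(u,v)\le\sqrt{2Z-2i^2}$ exactly when $uv\in E_i$. ∎

**The construction.** Fix integers $k\ge1$ and $m\ge2$, and a family $\mathcal F$ of subsets of a nonempty finite set $U$. Put $N=m^3k$. There are two kinds of candidates.

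- A *hub* is a triple $(j,i,S)$ with $1\le i\le j\le m$ and $S\in\mathcal F$. We call $j$ its level and $i$ its block.
- A *client* is a pair $(a,\omega)$. Its color is $a\in[N]$. Its pattern is $\omega=((i_1,u_1),\dots,(i_m,u_m))$, where $(i_j,u_j)\in[j]\times U$.

The hub $(j,i,S)$ *serves* $\omega$ if $i_j=i$ and $u_j\in S$. Define two sequences of graphs.

- For $j\in[m]$, the graph $G_j$ joins all pairs of hubs. It also joins each client to the hubs of level at least $j$ that serve its pattern.
- For $p\in[N]$, the graph $G'_p$ contains $G_1$. It also joins two clients of colors $a,a'$ whenever $\min(a,p)=\min(a',p)$.

These graphs are nested:
$$G_m\subseteq\dots\subseteq G_1\subseteq G'_N\subseteq\dots\subseteq G'_1 .$$
Let $X$ be the scene given by Claim 4.3, with radius $r_j$ for $G_j$ and radius $r'_p$ for $G'_p$. It has three properties.

**(P1)** $c_{r'_p}(X)\le p+1$. Indeed, in $G'_p$ the hubs form one clique and the clients form $p$ cliques.

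**(P2)** If $\mathcal F$ covers $U$ fractionally with total weight at most $k$, then $f_{r_j}(X)\le jk$. To see this, copy the weights onto each of the $j$ blocks of level $j$. Every client's ball gets weight at least $1$, and every hub's ball contains all the weight.

**(P3)** If $k$ members of $\mathcal F$ cover $U$, then $\mathrm{OPT}_{r_j}(X)\le(jk+1)/2$. The corresponding $jk$ hubs of level $j$ meet every ball of radius $r_j$, and we can query them in uniformly random order.

For an ordering $\pi$ of $X$, define its *score*
$$\Phi(\pi)=\sum_{j=1}^m\frac1{j^2}\ \mathbb E_x\,\mathrm{cost}_1(\pi,X,l_{x,r_j}),$$
where $x$ is a uniformly random client.

**Definition 4.3** The system $(U,\mathcal F)$ is *$(k,m)$-resistant* if, for each integer $0\le s\le mk$, any $s$ members of $\mathcal F$ leave at least a fraction $(1-m^{-2})e^{-s/k}$ of $U$ uncovered.

For a resistant system, the radii $r'_p$ will force a safe algorithm to spend queries on clients. The remaining queries must be divided among the levels of hubs. The next claim limits what any such division can achieve.

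**Claim 4.4** *If $J\in[m]$, $g_1,\dots,g_m\ge0$ and $\sum_jg_j\le2J$, then*
$$\sum_{j=1}^m\frac{e^{-g_j}}{j^2}\ \ge\ \frac2J-\frac{3+2\ln J}{J^2}-\frac1m .$$

**Proof:** The inequality $e^z\ge1+z$ gives
$$\frac{e^{-g_j}}{j^2}=\frac{e^{2\ln(J/j)-g_j}}{J^2}\ge\frac{1+2\ln(J/j)-g_j}{J^2}\qquad(j\le J),$$
$$\frac{e^{-g_j}}{j^2}\ge\frac1{j^2}-\frac{g_j}{J^2}\qquad(j>J).$$
The sum is therefore at least
$$\frac{J+2\ln(J^J/J!)-2J}{J^2}+\sum_{j=J+1}^m\frac1{j^2}.$$
To finish, use $\ln(J^J/J!)\ge J-1-\ln J$ and
$$\sum_{j=J+1}^m\frac1{j^2}\ge\frac1{J+1}-\frac1{m+1}\ge\frac1J-\frac1{J^2}-\frac1m .\qquad ∎$$

**Claim 4.5** *Let $1<\alpha\le\infty$, $\theta=1-1/\alpha$ and $0<\gamma<4/\theta$. There is $m\ge2$, depending only on $\alpha$ and $\gamma$, with the following property. For every $k$ and every $(k,m)$-resistant system, any $\alpha$-safe algorithm run on the scene above produces, with probability one, an ordering with*
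$$\Phi(\pi)>\gamma\,kH_m .$$

**Proof:** With probability one, the ordering obeys the safety bounds for all the finitely many labellings $l_{x,r'_p}$. Fix such an ordering and an integer $0\le t<mk$. Among its first $t$ queries, let $h_{j,i}$ count the hubs of level $j$ and block $i$, and put $h_j=\sum_ih_{j,i}$.

*Step 1: patterns that escape the hubs.* Let $\omega$ be a uniformly random pattern. By resistance and convexity, the probability that no queried hub of level $j$ serves $\omega$ is at least
$$(1-m^{-2})\,\frac1j\sum_{i=1}^je^{-h_{j,i}/k}\ \ge\ (1-m^{-2})\,e^{-h_j/(jk)}.\tag{1}$$
These events concern different coordinates of $\omega$, so they are independent over $j$. In particular, some pattern $\omega^*$ is served by no queried hub.

*Step 2: safety limits the number of hubs.* We show that
$$\sum_jh_j\le\theta t+2.\tag{2}$$
This is immediate if $t/\alpha<2$, which includes the case $\alpha=\infty$.

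Otherwise let $p=\lfloor t/\alpha\rfloor-1\in[N]$. By (P1) and safety, every ball of radius $r'_p$ is met within $\alpha(p+1)\le t$ queries. Consider the $p$ balls centered at $(1,\omega^*),\dots,(p,\omega^*)$. They contain no queried hub, and no client belongs to two of them. So at least $p>t/\alpha-2$ of the first $t$ queries are clients, which proves (2).

*Step 3: the chance that the search is unfinished.* Put
$$g_j=\sum_{\ell=j}^m\frac{h_\ell}{\ell k},\qquad\text{so that}\qquad\sum_jg_j=\frac1k\sum_\ell h_\ell\le\frac{\theta t+2}{k}.$$
For a client $x$, the ball $B(x,r_j)$ consists of $x$ and the hubs of level at least $j$ that serve its pattern.

The color of a uniformly random client differs from the colors of all queried clients with probability at least $1-t/N\ge1-m^{-2}$. This event is independent of the pattern. Together with (1), this gives
$$\Pr_x\big(\mathrm{cost}_1(\pi,X,l_{x,r_j})>t\big)\ge\kappa_m e^{-g_j},\qquad\kappa_m=(1-m^{-2})^{m+1}.\tag{3}$$

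*Step 4: summing over time.* Suppose $(b-1)k\le t<bk$ with $b\in[m]$. Then $\sum_jg_j\le\theta b+2\le2J_b$, where $J_b=\lceil\theta b/2\rceil+1\le m$.

Write each expectation in $\Phi$ as a sum of tail probabilities, and keep the terms with $t<mk$. By (3) and Claim 4.4,
$$\Phi(\pi)\ge\kappa_mk\sum_{b=1}^m\left(\frac2{J_b}-\frac{3+2\ln J_b}{J_b^2}-\frac1m\right).$$
We have $\theta b/2\le J_b\le\theta b/2+2$. Hence $2/J_b\ge4/(\theta b)-16/(\theta b)^2$, and the series $\sum_b(3+2\ln J_b)/J_b^2$ converges. It follows that
$$\Phi(\pi)\ge\kappa_mk\left(\frac4\theta H_m-C_\theta\right),$$
where $C_\theta$ depends only on $\theta$. Since $\kappa_m\to1$ and $H_m\to\infty$, every sufficiently large $m$ works. ∎

#### 4.2.3 Unknown margin

**Claim 4.6** *If $1/\alpha+4/\beta>1$, no algorithm is both $\alpha$-safe and $\beta$-fast.*

**Proof:** The hypothesis implies $\beta<\infty$. We may assume $\alpha>1$, because a slight increase of $\alpha$ weakens safety and preserves the strict inequality. Then $\beta<4/\theta$. Take $m$ from Claim 4.5 with $\gamma=\beta$.

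Let $U$ consist of all $k$-element subsets of $[k^2]$. Let $\mathcal F$ consist of the sets $S_v=\{u\in U:v\in u\}$ for $v\in[k^2]$. Giving each $S_v$ weight $1/k$ covers $U$ fractionally with total weight $k$.

For $k>m+1$ and $s\le mk$, any $s$ distinct members of $\mathcal F$ leave uncovered the fraction
$$\prod_{i=0}^{s-1}\left(1-\frac{k}{k^2-i}\right)\ge\left(1-\frac1{k-m}\right)^s .$$
As $k\to\infty$, the ratio of the right side to $e^{-s/k}$ tends to $1$ uniformly for $s\le mk$. So the system is $(k,m)$-resistant for large $k$.

By (P2), a $\beta$-fast algorithm satisfies
$$\mathbb E\,\Phi\le\sum_{j=1}^m\frac{\beta jk}{j^2}=\beta kH_m .$$
If it is also $\alpha$-safe, this contradicts Claim 4.5. ∎

A $\rho$-competitive algorithm is $\rho$-fast, because $\mathrm{OPT}_r\le f_r$. The case $\alpha=\infty$ therefore also proves the lower bound in part 4.

#### 4.2.4 Unknown margin and limited computation

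We use the following published result, stated here for set systems rather than their dual hypergraphs.

**Gap theorem [FLT04].** *For all constants $c_0,\varepsilon>0$, given a set system $(U,\mathcal F)$ and an integer $2\le k\le|\mathcal F|$, it is NP-hard to distinguish between two cases.*

- *Yes: some $k$ members of $\mathcal F$ cover $U$.*
- *No: for every integer $1\le s\le c_0k$, any $s$ members cover at most a fraction $1-(1-1/k)^s+\varepsilon$ of $U$.*

**Claim 4.7** *If $1/\alpha+8/\rho>1$ and some polynomial-time algorithm is both $\alpha$-safe and $\rho$-competitive, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** As before, we may assume $\alpha>1$. Choose a rational $\gamma$ with $\rho/2<\gamma<4/\theta$, and take $m$ from Claim 4.5. Apply the gap theorem with $c_0=m$ and $\varepsilon=e^{-m}/(2m^2)$.

There are constants $k_0$ and $\delta>0$ such that, for all $k\ge k_0$,
$$\rho\,\frac{k+1}2\le(1-\delta)\gamma k,\qquad\left(1-\frac1k\right)^s\ge\left(1-\frac1{2m^2}\right)e^{-s/k}\quad(0\le s\le mk).$$
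Instances with $k<k_0$ can be decided by exhaustive search.

For the others, build the scene of section 4.2.2. This takes polynomial time because $m$ is constant. Run the algorithm, compute the score of its ordering, and accept if $\Phi\le\gamma kH_m$.

In the No case, $\varepsilon\le e^{-s/k}/(2m^2)$ for all $s\le mk$, so the system is $(k,m)$-resistant. By Claim 4.5 we never accept.

In the Yes case, (P3) gives
$$\mathbb E\,\Phi\le\rho\sum_{j=1}^m\frac{jk+1}{2j^2}\le\rho\,\frac{k+1}2H_m\le(1-\delta)\gamma kH_m .$$
By Markov's inequality we accept with probability at least $\delta$. A constant number of repetitions gives an RP algorithm for an NP-hard problem. ∎

### 4.3. Search algorithms and performance

Let $\Delta$ be the set of distances between candidates, including $0$. Rounding $r$ down to an element of $\Delta$ changes none of $\mathcal L_r$, $c_r$, $f_r$ and $\mathrm{OPT}_r$. We therefore assume $r\in\Delta$ in the proofs.

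#### 4.3.1 Sampling from fractional covers

**FCS - Fractional Cover Sampling:** For each $s\in\Delta$, compute an optimal fractional $s$-cover $y_s$. At step $t=1,2,\dots$, take the smallest $s\in\Delta$ with $f_s(X)\le(t+1)/2$. Draw a candidate from $y_s/f_s(X)$, independently of earlier draws.

Such an $s$ exists, since $f_s=1$ when $s$ is the diameter of $X$.

**Claim 4.8** *For every $X$, $r$ and $l\in\mathcal L_r$, the index $\nu$ of the first draw that is a target satisfies*
$$\mathbb E\,\nu\le2\lceil2f_r(X)\rceil-3<4f_r(X)-1 .$$

**Proof:** Let $B(x,r)$ contain only targets, and put $a=\lceil2f_r(X)\rceil-1\ge1$. At any step $t\ge a$ the radius $r$ is eligible, so the chosen radius $s$ is at most $r$. The draw lies in $B(x,s)\subseteq B(x,r)$ with probability at least $1/f_s(X)\ge2/(t+1)$.

For $t\ge a$ we thus have
$$\Pr(\nu>t)\le\prod_{i=a}^t\frac{i-1}{i+1}=\frac{a(a-1)}{t(t+1)}.$$
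Summing the tail probabilities gives
$$\mathbb E\,\nu\le a+\sum_{t\ge a}\frac{a(a-1)}{t(t+1)}=2a-1 .\qquad∎$$

#### 4.3.2 Keeping the guarantee on every run

FLNN [AL03] starts at any candidate $v_1$. It then takes $v_{i+1}$ to be a remaining candidate farthest from $\{v_1,\dots,v_i\}$.

We recall why it is $1$-safe. Suppose $B(x,r)$ contains only targets and $v_1,\dots,v_i$ are all distractors. At every step, $x$ was available and farther than $r$ from all earlier choices. So $x,v_1,\dots,v_i$ are pairwise farther than $r$ apart, and $i+1\le c_r(X)$.

**MIX($\alpha$):** For $1<\alpha<\infty$, compute the FLNN sequence on its own and place $v_i$ in time slot $\lfloor\alpha i\rfloor$. Fill the other slots with the successive draws of FCS. For $\alpha=1$ use only FLNN, and for $\alpha=\infty$ use only FCS. Whenever a slot names a candidate already queried, query any new candidate instead.

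**Claim 4.9** *MIX($\alpha$) is $\alpha$-safe. It is $\beta$-fast if $1/\alpha+4/\beta\le1$, and $\rho$-competitive if $1/\alpha+8/\rho\le1$. For rational or infinite $\alpha$, it can be implemented in polynomial time with these guarantees.*

**Proof:** The case $\alpha=1$ was just treated, so let $\alpha>1$ and $\theta=1-1/\alpha$. A candidate named in slot $t$ has been queried by time $t$. Safety therefore follows from the bound for FLNN.

Suppose slot $t$ holds the $j$-th draw of FCS. Each earlier FLNN slot has $\lfloor\alpha i\rfloor\le t-1$, and hence $i<t/\alpha$. It follows that $j\ge\theta t$. By Claims 4.8 and 4.2,
$$\mathbb E\,\mathrm{cost}_1\le\frac{\mathbb E\,\nu}\theta\le\frac4\theta f_r(X)-1\le\frac8\theta\,\mathrm{OPT}_r(X)-1.\tag{4}$$
This gives both guarantees in expectation.

The algorithm solves at most $n^2$ linear programs and fills $n$ slots. With $O(\log n)$ fair bits, each draw can be simulated within total variation distance $n^{-2}$. There are at most $n$ draws and the cost is at most $n$, so the expected cost changes by at most $1$. The slack in (4) absorbs this, and safety is unaffected. ∎

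Claims 4.6, 4.7 and 4.9 prove parts 2 and 3.

#### 4.3.3 Unlimited computation

For $s\ge1$, take the smallest $r\in\Delta$ with $\mathrm{OPT}_r(X)\le s$, and let $A_s$ be an optimal algorithm for that radius. For $s<1$, put $A_s=A_1$. The classes $\mathcal L_r$ grow as $r$ decreases, so
$$l\in\mathcal L_r\ \text{ and }\ s\ge\mathrm{OPT}_r(X)\quad\Longrightarrow\quad\mathbb E\,\mathrm{cost}_1(A_s,X,l)\le s.\tag{5}$$

**RR - Random Restarts:** Let $W_0,W_1,\dots$ be independent and uniform on $[1,3]$, and put $\mu=\mathbb E\ln W_0=(3\ln3-2)/2$. Independently, draw $\ln t_0$ from the density $\Pr(\ln W_0>z)/\mu$ on $z\ge0$. Set $t_{i+1}=W_it_i$. In phase $i$, run a fresh copy of $A_{2t_i/3}$ for at most $\lfloor t_{i+1}-t_i\rfloor$ queries.

We need one standard fact [Fel71, Chapter XI]. Suppose a renewal process has positive increments distributed as $\xi$, with finite mean, and its first point has density $\Pr(\xi>z)/\mathbb E\xi$. Then for every $u\ge0$, the distance from $u$ to the next point has this same density.

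**Claim 4.10** *RR is $6/(3\ln3-2)$-competitive.*

**Proof:** Fix $l\in\mathcal L_r$ and put $\sigma=\frac32\mathrm{OPT}_r(X)>1$. Let $I$ be the first index with $t_I\ge\sigma$. The renewal fact, applied to the points $\ln t_i$, gives
$$\mathbb E\,t_I=\frac\sigma\mu\int_0^\infty e^z\Pr(\ln W_0>z)\,dz=\frac\sigma\mu\,\mathbb E(W_0-1)=\frac\sigma\mu.\tag{6}$$

Ignore any success before phase $I$. Let $C_i$ be the cost that the copy in phase $i$ would have if it were not interrupted. Phase $i$ succeeds exactly when $C_i\le t_{i+1}-t_i$.

Let $F=t_i+C_i$ for the first successful $i\ge I$, and let $F=\infty$ if there is none. The cost of RR is at most $F$. For $h\ge0$, put $M_h=F$ if one of the phases $I,\dots,I+h-1$ succeeds, and $M_h=2t_{I+h}$ otherwise.

We show that $M_h$ is a supermartingale. It is constant after a success. Otherwise, condition on the past, with $t_{I+h}=t$, and on $C_{I+h}=C$. The multiplier $W_{I+h}$ is still uniform on $[1,3]$. If $C\le2t$, the conditional mean of $M_{h+1}$ is
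$$\frac12\int_1^{1+C/t}2tw\,dw+\frac{2-C/t}{2}\,(t+C)=t+\frac32C .$$
If $C>2t$, the conditional mean is $4t\le t+\frac32C$.

Since $t\ge\sigma$, (5) shows that the mean of $C$ given the past is at most $2t/3$. So the mean of $M_{h+1}$ given the past is at most $2t=M_h$.

Almost surely $t_i\to\infty$, and hence $M_h\to F$. By Fatou's lemma and (6),
$$\mathbb E F\le\mathbb E M_0=\frac{2\sigma}\mu=\frac{6}{3\ln3-2}\,\mathrm{OPT}_r(X).\qquad∎$$

This completes the proof of Theorem 4.1.

### 4.4. Distractors inside the margin

Avraham and Lindenbaum point out that one distractor near a target can delay FLNN [AL03, section 5.1]. FCS can be adapted to any known bound $q$ on the number of such distractors.

Let $\mathcal L_{r,q}$ contain the labellings in which some target $x$ has at most $q$ distractors in $B(x,r)$. Define $\mathrm{OPT}_{r,q}$ using this class. Define $f_{r,q}$ by requiring weight at least $1$ on every set $B(x,r)\setminus Q$ with $x\notin Q$ and $|Q|\le q$.

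**Claim 4.11** *We have $\mathrm{OPT}_{r,q}(X)\ge(f_{r,q}(X)+1)/2$. There is a polynomial-time algorithm that, given $X$ and $q$ but not $r$, has expected cost at most $4f_{r,q}(X)\le8\,\mathrm{OPT}_{r,q}(X)$ for every $r$ and every $l\in\mathcal L_{r,q}$.*

**Proof:** Each set $B(x,r)\setminus Q$ is the target set of a labelling in $\mathcal L_{r,q}$. The duality argument of Claim 4.2 applies with these sets in place of balls.

Run FCS with the new covers, drawing arbitrarily while no radius is eligible. The proof of Claim 4.8 applies because $B(x,s)\setminus Q\subseteq B(x,r)\setminus Q$ for $s\le r$. Repeated draws and rounding are handled as in Claim 4.9.

To find a violated constraint, remove from each ball its $q$ heaviest candidates other than the center, or all of them if there are fewer. With this separation procedure, the ellipsoid method solves the linear programs in polynomial time. ∎

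### 4.5. Illustration of the results

**A prototype and its variants.** Let $X=\{0,e_1,\dots,e_{n-1}\}\subset\mathbb R^{n-1}$, where $n\ge3$ and the $e_i$ are the standard basis vectors. For $r=1$ we have $c_r=n-1$ and $f_r=1$. By Claim 4.8, FCS succeeds on its first query.

Now let the targets be $0$ and $e_i$, with $i$ uniformly random. With the random start used in [AL03], FLNN begins at a basis vector with probability $1-1/n$. It then lists all basis vectors before the origin. For some $i$, its expected cost is therefore at least $(n-1)/2$.

**The need for randomization.** Take $2L$ mutually adjacent hubs. For each set of $L$ hubs, add a client adjacent to exactly those hubs. Realize this graph by Claim 4.3. The scene has $n=2L+\binom{2L}L\le4^L$ candidates. Weight $1/L$ on each hub shows that $f_r\le2$, so FCS needs at most $5$ expected queries.

Suppose $L$ queries consist of $h$ hubs and $L-h$ clients. There are $\binom{2L-h}L\ge L-h+1$ clients adjacent to none of these hubs, so the ball of some client is missed. Every deterministic algorithm thus needs more than $L\ge\frac12\log_2n$ queries on some labelling, even if it knows $r$. Every integral cover by balls centered at candidates also has more than $L$ elements.

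## 5. Discussion

The fractional cover size determines the randomized difficulty of finding the first target within a factor of two, for every scene and margin. When the margin is unknown, the optimal bound in terms of this measure is $4f_r$. An additional guarantee of $\alpha c_r$ on every run uses up a fraction $1/\alpha$ of the queries on the hardest scenes. This is why simple interleaving attains the optimal trade-off, and why no $1$-safe algorithm has a finite competitive ratio.

The large separations from FLNN need high dimension. In $\mathbb R^D$, a volume argument shows that a ball of radius $r$ contains at most $3^D$ points that are pairwise farther than $r$ apart. Summing the fractional cover constraints over such a set of candidates bounds its size by $3^Df_r$. By the argument in section 4.3.2, FLNN then costs at most $3^Df_r$. We have not determined the best constants in a fixed dimension.

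One constant also remains open in general. With unlimited computation, we have only placed the best competitive ratio between $4$ and $4.64$. This is enough to show that the threshold $8$ is computational. Like the theorem they improve, all our results concern the first target only.
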